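# The cost of the minimax equality on small balls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many gradient evaluations are needed to make Ricceri's minimax theorem on small balls effective. Let $J(x,y)$ be defined on the product of two Hilbert balls of radius $r$, concave in $y$ and possibly non-convex in $x$. Suppose that its partial derivatives are $L$-Lipschitzian in each variable and that $\|J'_x(0,y)\|\ge\delta>0$ for all $y$. Consider the number of evaluations that a deterministic or randomized algorithm needs, in the worst case over $J$ and the dimensions, to reach a duality gap $\varepsilon$. As $\varepsilon\to0$, this number

- has exact order $\varepsilon^{-1/2}$ if $\frac{\delta}{4L}\le r<\frac{\delta}{2L}$;
- has exact order $\varepsilon^{-3/4}$ if $r=\frac{\delta}{2L}$;
- becomes infinite if $\frac{\delta}{2L}<r\le\frac{\delta}{L}$, even among functions that have a saddle point.

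The first two statements are cases of a single estimate, sharp up to absolute constants, which allows any radius for the set of the $y$'s.

## 1. Introduction

Let $B_r$ be the closed ball of radius $r$ about the origin of a real Hilbert space $E$. The *duality gap* of a function $J:B_r\times Y\to\mathbf R$ at $(x,y)$ is
$$\Delta(x,y)=\sup_YJ(x,\cdot)-\inf_{B_r}J(\cdot,y).$$

If $x\in\partial B_r$ and $\Delta(x,y)\le\varepsilon$, then
$$0\le\inf_S\sup_YJ-\sup_Y\inf_SJ\le\varepsilon$$
for every set $S$ with $\partial B_r\subseteq S\subseteq B_r$. So one such pair witnesses the minimax equality, up to $\varepsilon$, on all these sets.

In Corollary 2.4 of [13], Ricceri proved the minimax equality on small balls without any convexity in $x$. He later removed a weak semicontinuity assumption and reached the endpoint of the range of radii:

THEOREM 1.A ([14], Theorem 1). - *Let $Y$ be a non-empty closed convex set in a Hausdorff real topological vector space, and let $J:B_\rho\times Y\to\mathbf R$. Suppose that each $J(\cdot,y)$ is $C^1$ with $L$-Lipschitzian derivative, that each $J(x,\cdot)$ is concave and upper semicontinuous, and that one of the latter functions has compact superlevel sets. If $\delta:=\inf_Y\|J'_x(0,\cdot)\|>0$ and $0<r\le\min\{\rho,\frac{\delta}{2L}\}$, then $J$ has a saddle point $(x^*,y^*)$ on $B_r\times Y$ with $x^*\in\partial B_r$.*

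This statement treats all the radii up to $\frac\delta{2L}$ alike. We ask how far it can be improved to a quantitative one: how much information about $J$ is needed to produce a witness? For this we assume that $Y$ is bounded in a Hilbert space and that $J$ is smooth in $y$ as well. The answer (Theorem 2.1) singles out the radius $\frac{\delta}{2L}$. There, the optimal exponent is $3/4$. Below it, the exponent is $1/2$. Above it, no bound independent of the dimension exists for small $\varepsilon$.

The closest earlier results are the following. When $J$ does not depend on $y$, the same radius occurs in Polyak's convexity principle [12]. Balashov, Polyak and Tremba [2] proved linear convergence of the conditional gradient method for approximately linear functions, and their Example 3 displays a degeneracy of order four on a circle. For a smooth convex function plus the fourth power of the norm, the optimal complexity is $\varepsilon^{-1/4}$ (see Doikov [3]). We meet this exponent again when $Y$ is a point. For saddle problems, Ouyang and Xu [10] proved the lower bound $\varepsilon^{-1}$ in the convex-concave case and $\varepsilon^{-1/2}$ under strong convexity. Recent tight bounds for general nonconvex-concave problems, such as [11], concern stationary points rather than the duality gap. We know of no earlier sharp complexity bound for the class of Theorem 1.A.

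Our lower bound places the chains of [9] and [10] in the directions tangent to the sphere. To cover randomized algorithms we flatten the chains near the origin, following Woodworth and Srebro [15]; here this must preserve concavity in $y$ and the exact constant $L$. The upper bound starts from the auxiliary function $J+\frac L2\|x\|^2$ of [14]. Its two new ingredients are a growth estimate for that function and a final step which lands exactly on the sphere.

## 2. Results

Let $E,F$ be real Hilbert spaces, and let $Y\subseteq F$ be closed and convex, with $0\in Y$ and $\|y\|\le R$ on $Y$. We call $J:B_r\times Y\to\mathbf R$ *admissible* if it is the restriction of a $C^1$ function on an open set and:

$(a_1)$ $J(x,\cdot)$ is concave for every $x\in B_r$;

$(a_2)$ each of $J'_x$, $J'_y$ is $L$-Lipschitzian in each variable separately;

$(a_3)$ $\|J'_x(0,y)\|\ge\delta$ for every $y\in Y$.

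An *algorithm* knows all these data except $J$. It chooses points of $B_r\times Y$ one after another, and at each of them it receives $J$, $J'_x$, $J'_y$. We call this a *query*. It then returns a point of $B_r\times Y$. Each choice is a measurable function of the previous answers and of a random seed.

Let $N(\varepsilon)$ be the least positive integer $N$ with the following property: for all $E,F,Y$, some algorithm making at most $N$ queries returns, for every admissible $J$, a pair with $\Delta\le\varepsilon$ with probability at least $\frac12$. If there is no such integer, $N(\varepsilon)=+\infty$.

Set
$$\tau=\frac{\delta}{2Lr}-1,\qquad\tau_\pm=\max\{\pm\tau,0\}.$$
Replacing $J$ by $J(rx,ry)/(Lr^2)$ leaves $\tau$ unchanged and turns $R,\varepsilon$ into $R/r$, $\varepsilon/(Lr^2)$. Until Corollary 2.1, we therefore take $L=r=1$ and $\delta=2(1+\tau)$, and we write $B=B_1$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

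THEOREM 2.1. - *Let $-\frac12\le\tau\le1$, $R\ge0$ and $0<\varepsilon\le2^{-17}$. Put*
$$M=\frac1{\sqrt{\tau_++\sqrt\varepsilon}}\left(\frac R{\sqrt\varepsilon}+\log\Big(2+\frac{\tau_+^2}{\varepsilon}\Big)\right).$$

*$(i)$ One has $N(\varepsilon)\ge cM$. This holds already for finite-dimensional spaces, with $Y$ a ball.*

*$(ii)$ If $\tau\ge0$, or if $\varepsilon\ge C\tau^2$, then $N(\varepsilon)\le CM$. This bound is attained by a deterministic algorithm whose output lies in $\partial B\times Y$.*

*$(iii)$ If $\tau<0$ and $\varepsilon<\tau^2$, then $N(\varepsilon)=+\infty$. More precisely, the number of queries needed grows at least exponentially with $\dim E$, even for functions that do not depend on $y$ and so have a saddle point.*

For an admissible $J$, put
$$G(x,y)=J(x,y)+\tfrac12(\|x\|^2-1).$$
This function is convex-concave, with a $3$-Lipschitzian gradient. We have $G\le J$ on $B\times Y$, with equality when $\|x\|=1$. We shall freely use that a continuous convex-concave function has a saddle point on a product of non-empty bounded closed convex sets in Hilbert spaces.

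Both bounds rest on the following estimate.

PROPOSITION 2.1. - *Let $y\in Y$ and let $u$ minimize $G(\cdot,y)$ on $B$. Then $\|u\|\ge1-\tau_-$, and for each $x\in B$, with $d=\|x-u\|$,*
$$G(x,y)-G(u,y)\ge\frac{d^4}{32}+\frac{\tau d^2}2.\tag{2.1}$$

PROOF. Write $g=G(\cdot,y)$. Let $v\in B$ and $t=1-\|v\|$. Since $g'$ is $2$-Lipschitzian and $\|g'(0)\|\ge2(1+\tau)$, we have $\|g'(v)\|\ge2(t+\tau)$. An interior minimum is a zero of $g'$, so the first assertion follows.

If $t+\tau>0$, a step of length $t$ from $v$ in the direction $-g'(v)$ stays in $B$. It shows that
$$g(v)-g(u)\ge2t(t+\tau)-t^2=t(t+2\tau).$$

Inequality (2.1) is trivial if $d^2/8\le-\tau$. Otherwise take $v=(x+u)/2$. The parallelogram law gives $t\ge d^2/8>-\tau$, and $t(t+2\tau)$ increases on $[-\tau,+\infty[$. By convexity,
$$g(x)-g(u)\ge2\,(g(v)-g(u))\ge\frac{d^2}4\Big(\frac{d^2}8+2\tau\Big).\qquad\triangle$$

PROOF OF THEOREM 2.1 $(i)$. The admissible class grows as $\tau$ decreases, so we may suppose $\tau\ge0$. Assume $N:=N(\varepsilon)<+\infty$. Fix $D\in\,]0,\frac12]$ and set
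$$n=2N,\qquad\beta=\frac D{\sqrt n},\qquad\kappa=D^2(\tau+D^2),\qquad K=\max\Big\{\frac12,\frac{R^2}{256\kappa}\Big\}.$$
We shall prove that
$$N\ge\frac1{14}\sqrt{\frac K{\tau+D^2}}\;\log\frac{\kappa}{2^{11}\varepsilon}.\tag{2.2}$$

*Step 1: the model function.* Let $m>n$, $E=\mathbf R\times\mathbf R^m$ and $F=\mathbf R^m$, and let $Y$ be the ball of radius $R$. Write $x=(t,z)$. Given orthonormal systems $u_1,\dots,u_n$ and $v_1,\dots,v_n$ in $\mathbf R^m$, put
$$z_0=\beta,\qquad z_i=\langle u_i,z\rangle,\qquad s_i=z_i-z_{i-1},\qquad y_i=\langle v_i,y\rangle\qquad(1\le i\le n).$$
Define
$$J(x,y)=-2(1+\tau)t+\tfrac12t^2-\tfrac12\|z\|^2+h(z,y),\tag{2.3}$$
where
$$h=\frac14\sum_{i=1}^ns_i^2\quad\text{if }K=\tfrac12,\qquad\qquad h=\frac18\sum_{i=1}^ns_iy_i-\frac{\|y\|^2}{128K}\quad\text{if }K>\tfrac12.$$
We call the $i$-th term of either sum the $i$-th *link*.

A function of the form (2.3) is admissible whenever $h$ is convex-concave, $h'_z$ is $2$-Lipschitzian in $z$, and the other three Lipschitz constants of $h'_z,h'_y$ are at most $1$. This is the case here, because the linear part of $z\mapsto(s_i)$ has norm at most $2$. Moreover,
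$$G=(1+\tau-t)^2+h+\text{const},\qquad\max_{y\in F}h(z,y)=Q(z):=\frac K2\sum_{i=1}^ns_i^2.$$

*Step 2: its saddle point.* Let $x^*=(t^*,z^*)$ minimize $(1+\tau-t)^2+Q(z)$ on $B$. Projecting $z$ onto the span of the $u_i$, and truncating its coordinates to $[0,\beta]$, increases neither $Q$ nor $\|z\|$. So we may suppose that $z^*$ lies in that span and that $0\le z_i^*\le\beta$. Then $\|z^*\|\le D$ and
$$t^*=\sqrt{1-\|z^*\|^2}\ge1-D^2\ge\tfrac34.$$

The Lagrange conditions read
$$2(1+\tau-t^*)=\lambda t^*,\qquad z^*_{i-1}-2z^*_i+z^*_{i+1}=\frac\lambda Kz_i^*\quad(1\le i\le n),$$
where $z^*_{n+1}:=z_n^*$. The first gives $0\le\lambda\le3(\tau+D^2)$. Define $\omega\ge0$ by $2\cosh\omega-2=\lambda/K$. Then
$$\omega^2\le\frac{3(\tau+D^2)}K,\qquad z_i^*=\beta\,\frac{\cosh\omega(n+\frac12-i)}{\cosh\omega(n+\frac12)}\ge\beta e^{-\omega n}.\tag{2.4}$$

Compare $x^*$ with the point of $\partial B$ having $z=\beta\sum u_i$ and $t>0$. This gives $\tau^2+Q(z^*)\le(\tau+D^2)^2$, whence $Q(z^*)\le2\kappa$.

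Put $y^*=0$ if $K=\frac12$, and $y^*=8K\sum s_i^*v_i$ otherwise. In the second case $\|y^*\|^2=128KQ(z^*)\le R^2$, so $y^*\in Y$. In both cases $y^*$ maximizes $h(z^*,\cdot)$, and $h'_z(z^*,y^*)=Q'(z^*)$. Hence $(x^*,y^*)$ is a saddle point of $G$, with $\|x^*\|=1$.

Now let $0<\gamma\le\beta e^{-\omega n}$, and let $(x,y)\in B\times Y$ satisfy $|z_i|<\gamma/2$ for $N<i\le n$. By (2.4),
$$d^2:=\|x-x^*\|^2\ge\tfrac14N\beta^2e^{-2\omega n}=\tfrac18D^2e^{-4\omega N}.$$
Proposition 2.1 then yields
$$\Delta(x,y)\ge J(x,y^*)-J(x^*,y)\ge G(x,y^*)-G(x^*,y^*)\ge\frac{d^2(\tau+d^2)}{32}\ge2^{-11}\kappa e^{-8\omega N}.\tag{2.5}$$

*Step 3: flattening the links.* If $K=\frac12$, replace $s_i^2$ by $(|s_i|-\gamma)_+^2$. If $K>\frac12$, replace $s_iy_i$ by $b(s_i,y_i)$, where
$$b(s,v)=sv-\varphi(s)\varphi(v)+\psi(s)-\psi(v).$$
Here $\varphi$ is odd, and $\varphi'$ equals $1$ on $[0,\gamma]$, decreases linearly to $0$ on $[\gamma,2\gamma]$, and vanishes afterwards. The function $\psi$ is even and $C^1$, with $\psi(0)=0$, with $\psi''=2$ where $\gamma<|s|<2\gamma$, and with $\psi''=0$ elsewhere.

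Then $b=0$ on $[-\gamma,\gamma]^2$. Since $|\varphi|\le\frac32\gamma$, and $|\varphi''|=1/\gamma$ exactly where $\psi''=2$, the piecewise continuous second derivatives satisfy
$$0\le b_{ss}\le4,\qquad-4\le b_{vv}\le0,\qquad0\le b_{sv}\le1.$$
Thus the new $h$ is convex-concave. Its derivative $h'_z$ is $2$-Lipschitzian in $z$, its mixed constants are at most $\frac14$, and its constant in $y$ is at most $\frac12+\frac1{64}$.

In both cases we obtain an admissible function $J^\gamma$. As $\gamma\to0$, it converges to $J$ uniformly on $B\times Y$, at a rate independent of $m$ and of the two systems. Its $i$-th link vanishes near every point where $|s_i|<\gamma$ and $|y_i|<\gamma$.

*Step 4: hiding the links.* Take an algorithm as in the definition of $N(\varepsilon)$. We may suppose that it makes exactly $N$ queries, and we count its output as its $(N+1)$-th point. Choose the two orthonormal systems uniformly at random, independently of each other and of the seed.

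Let $J^\gamma_k$ be obtained from $J^\gamma$ by deleting the links of index greater than $k$. Run the algorithm, answering its $k$-th query with $J_k^\gamma$. Its $k$-th point $((t^k,z^k),y^k)$ then depends only on the seed and on the $u_i,v_i$ with $i<k$. Conditionally on these, each $u_i$ and each $v_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $m-n$.

By Chebyshev's inequality and a union bound, the event
$$|\langle u_i,z^k\rangle|<\frac\gamma2,\qquad|\langle v_i,y^k\rangle|<\frac\gamma2\qquad(1\le k\le N+1,\ k\le i\le n)$$
has probability greater than $\frac12$ when $m$ is large. On this event $J^\gamma=J_k^\gamma$ near the $k$-th point. So the run coincides with the true run on $J^\gamma$, and the output satisfies the hypothesis of (2.5).

Consequently there is a fixed choice of the two systems for which, with probability greater than $\frac12$, the output has a gap for $J^\gamma$ of at least
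$$2^{-11}\kappa e^{-8\omega N}-2\sup_{B\times Y}|J^\gamma-J|.$$
This number cannot exceed $\varepsilon$. Letting $\gamma\to0$ and using (2.4), we obtain (2.2).

*Step 5: the choice of $D$.* Since $\varepsilon\le2^{-17}$, we can choose $D\le\frac12$ with $\kappa=2^{13}\varepsilon$. Then $D^2\le C\sqrt\varepsilon$, and (2.2) gives
$$N\ge\frac{c}{\sqrt{\tau+\sqrt\varepsilon}}\Big(1+\frac R{\sqrt\varepsilon}\Big).$$
This proves $(i)$ if $\tau^2\le2^{26}\varepsilon$. Otherwise, apply (2.2) also with $D^2=\tau/4$, which gives $N\ge c\,\tau^{-1/2}\log(\tau^2/\varepsilon)$. The two bounds together prove $(i)$. $\triangle$

PROOF OF THEOREM 2.1 $(iii)$. Put $\sigma=1+\tau\in[\frac12,1[$ and $\gamma=(\tau^2-\varepsilon)/2$. For a unit vector $u\in\mathbf R^m$, the function
$$J(t,z)=-2\sigma t+\tfrac12t^2-\tfrac12\big(\langle u,z\rangle-\gamma\big)_+^2$$
is admissible. At the points of $B$ where $\langle u,z\rangle<\gamma$, we have $J\ge\frac12-2\sigma$, because $2\sigma\ge1$. On the other hand,
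$$J\big(\sigma,\sqrt{1-\sigma^2}\,u\big)\le-\sigma^2-\tfrac12+\gamma.$$
So the gap at those points is at least $\tau^2-\gamma>\varepsilon$.

Choose $u$ uniformly at random, and run an algorithm making $N$ queries on the function $-2\sigma t+\frac12t^2$. By the standard bound for the measure of a spherical cap, its queries and its output all satisfy $\langle u,z\rangle<\gamma$ with probability at least $1-(N+1)e^{-m\gamma^2/2}$. On that event the run is also the run on $J$, and it fails. Success for every $u$ therefore requires $N+1\ge\frac12e^{m\gamma^2/2}$. $\triangle$

The upper bound needs two facts about convex-concave functions. The rate in the first is due to Kovalev and Gasnikov [5], and our proof is a catalyst argument in the spirit of [6]. The second uses accumulated regularization ([1], [7]; see [4] for saddle problems). We prove both in the form that we need, which is free of logarithmic factors.

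In these two propositions, $Z$ is a product of two bounded closed convex sets in Hilbert spaces, $w^0=(x^0,y^0)\in Z$ is given, $p,q\in\,]0,1]$, and
$$|(x,y)|^2=p\|x\|^2+q\|y\|^2.$$

PROPOSITION 2.2. - *Let $\Psi$ be $p$-strongly convex in $x$ and $q$-strongly concave in $y$ on $Z$, with a $4$-Lipschitzian gradient and saddle point $w^*=(x^*,y^*)$. Then $C/\sqrt{pq}$ queries suffice to find $w\in Z$ with $|w-w^*|\le\frac18|w^0-w^*|$.*

PROOF. By symmetry, suppose $q\le p$. For a $\Lambda$-Lipschitzian operator $A$ on $Z$, with $P$ the metric projection onto $Z$, the extragradient steps
$$b^j=P\big(a^{j-1}-A(a^{j-1})/\Lambda\big),\qquad a^j=P\big(a^{j-1}-A(b^j)/\Lambda\big)$$
satisfy
$$\langle A(b^j),b^j-w\rangle\le\frac\Lambda2\big(\|w-a^{j-1}\|^2-\|w-a^j\|^2\big)\qquad(w\in Z).\tag{2.6}$$
This is classical [8]. It follows by adding the variational inequalities of the two projections, tested at $a^j$ and at $w$ respectively.

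Put $x_0=x^0$, $v_0=\bar y_0=y^0$ and $n=\lceil256/p\rceil$. For $k\ge1$, define
$$H_k(x,y)=k^2\,\Psi\Big(x,\frac{(k-1)^2\bar y_{k-1}+(2k-1)y}{k^2}\Big).$$
Its gradient is $16$-Lipschitzian for the norm $(k^2\|x\|^2+\|y\|^2)^{1/2}$. In this norm, perform $n$ extragradient steps for the saddle operator of $H_k$, starting from $(x_{k-1},v_{k-1})$. Let $(x_k,y_k)$ be the mean of the points $b^j$, let $v_k$ be the second component of $a^n$, and put
$$\bar y_k=\frac{(k-1)^2\bar y_{k-1}+(2k-1)y_k}{k^2}.$$

Sum (2.6) at $w=(x,y^*)$, and use strong convexity, concavity and Jensen's inequality. For every $x$, this gives
$$H_k(x_k,y^*)-k^2\Psi(x,\bar y_k)+\frac{pk^2}2\|x-x_k\|^2\le\frac{pk^2}{32}\|x-x_{k-1}\|^2+T_k,\tag{2.7}$$
where $T_k=\frac8n\big(\|y^*-v_{k-1}\|^2-\|y^*-v_k\|^2\big)$.

Let $d=\|w^0-w^*\|$. For $k=1$ and $x=x^*$, (2.7) gives $\|x_1-x^*\|\le d/4$. Hence $\|x_1-x_0\|\le5d/4$.

Set $\pi_k=\inf_x\big(\Psi(x,\bar y_k)-\frac p4\|x-x_k\|^2\big)$. Since $\|x-x_{k-1}\|^2\le2\|x-x_k\|^2+2\|x_k-x_{k-1}\|^2$, (2.7) implies
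$$H_k(x_k,y^*)\le k^2\pi_k+\frac{pk^2}{16}\|x_k-x_{k-1}\|^2+T_k.$$
By concavity and the definition of $\pi_{k-1}$,
$$H_k(x_k,y^*)\ge(k-1)^2\Big(\pi_{k-1}+\frac p4\|x_k-x_{k-1}\|^2\Big)+(2k-1)\Psi(x_k,y^*).$$

Combine these inequalities, note that $k^2\le4(k-1)^2$ for $k\ge2$, and sum over $k\le l$. With $\bar x=l^{-2}\sum_{k\le l}(2k-1)x_k$, we get
$$l^2\big(\Psi(\bar x,y^*)-\Psi(x^*,\bar y_l)\big)\le\frac p{16}\|x_1-x_0\|^2+\frac p{32}d^2\le\frac p4d^2.$$
The left-hand side is at least $\frac{l^2}2|(\bar x,\bar y_l)-w^*|^2$, and $qd^2\le|w^0-w^*|^2$. So $l=\lceil8\sqrt{p/q}\,\rceil$ suffices. The number of queries is $2nl\le C/\sqrt{pq}$. $\triangle$

PROPOSITION 2.3. - *Let $\Psi$ be convex-concave on $Z$, with a $3$-Lipschitzian gradient. Let $w^*$ be a saddle point of $\Psi$, and put $e=|w^0-w^*|$. Then $C/\sqrt{pq}$ queries suffice to find a point $w$ which, for some vectors $\xi,\zeta$, is a saddle point of*
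$$\Psi(x,y)-\langle\xi,x\rangle+\langle\zeta,y\rangle,$$
*and satisfies*
$$|w-w^*|\le3e,\qquad\Big(\frac{\|\xi\|^2}p+\frac{\|\zeta\|^2}q\Big)^{1/2}\le13e.$$

PROOF. Suppose $q\le p$, and use the inner product of $|\cdot|$. The saddle operator $A_0=(\Psi'_x/p,-\Psi'_y/q)$ is monotone and $(3/q)$-Lipschitzian. Let $I$ be the least positive integer with $2^Iq\ge1$. Put $\Psi_0=\Psi$ and $s_0=w^*$.

Given $w^{i-1}=(x^{i-1},y^{i-1})$, with $1\le i\le I$, define
$$\Psi_i=\Psi_{i-1}+2^{i-1}\big(p\|x-x^{i-1}\|^2-q\|y-y^{i-1}\|^2\big).$$
Its saddle operator is $A_i(w)=A_{i-1}(w)+2^i(w-w^{i-1})$. Let $s_i$ be its saddle point. The variational inequalities for $s_{i-1}$ and $s_i$, with the monotonicity of $A_{i-1}$, give $\langle s_i-w^{i-1},s_i-s_{i-1}\rangle\le0$. Therefore
$$|s_i-w^{i-1}|^2+|s_i-s_{i-1}|^2\le|w^{i-1}-s_{i-1}|^2.\tag{2.8}$$

The moduli of $\Psi_i$ are $K_ip$ and $K_iq$, where $K_i=2^{i+1}-2$. Multiply the original norms of the two spaces by $\max\{1,K_ip\}^{1/2}$ and $\max\{1,K_iq\}^{1/2}$ respectively. The gradient of $\Psi_i$ becomes $4$-Lipschitzian, and the moduli become
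$$\min\{1,K_ip\}\ge p,\qquad\min\{1,K_iq\}\ge2^{i-1}q.$$
The corresponding weighted norm is $\sqrt{K_i}\,|\cdot|$. So Proposition 2.2 produces $w^i$ with $|w^i-s_i|\le\frac18|w^{i-1}-s_i|$, at a cost of $C/\sqrt{2^ipq}$ queries. These costs sum to at most $C/\sqrt{pq}$. By (2.8), $|w^i-s_i|\le8^{-i}e$.

The operator $A_I$ is Lipschitzian with constant $\Lambda=5\cdot2^I$. Take
$$w=P\big(w^I-A_I(w^I)/\Lambda\big).$$
Since $s_I$ is a fixed point of the same map, $|w-s_I|\le2\cdot8^{-I}e$. Together with (2.8), this gives
$$|w-w^I|\le3\cdot8^{-I}e,\qquad|w-w^{i-1}|\le2\cdot8^{1-i}e\quad(1\le i\le I).$$
In particular, $|w-w^*|\le3e$.

The vector $\Lambda(w^I-w)-A_I(w^I)$ is normal to $Z$ at $w$. Define $(\xi/p,\zeta/q)$ to be its sum with $A_0(w)$, that is,
$$\Lambda(w^I-w)+A_I(w)-A_I(w^I)-\sum_{i=1}^I2^i(w-w^{i-1}).$$
Then $w$ has the required saddle property. The norm of this sum is at most $30\cdot4^{-I}e+\frac{16}3e\le13e$. $\triangle$

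PROOF OF THEOREM 2.1 $(ii)$. Fix a saddle point $(x^*,y^*)$ of $G$ on $B\times Y$. For $D\in\,]0,1]$, set
$$\mu=\tfrac12(\tau_++D^2),\qquad\eta=\mu D^2,\qquad\nu=\min\{1,\eta/R^2\},$$
with $\nu=1$ if $R=0$. In Steps 1 and 2, we suppose that we know $x^0\in B$ and that
$$\|x^0-x^*\|\le D,\qquad\tau_-\le D^2/128.\tag{2.9}$$
Each of these steps will use at most
$$\frac C{\sqrt{\mu\nu}}\le\frac C{\sqrt\mu}\Big(1+\frac R{\sqrt\eta}\Big)\tag{2.10}$$
queries.

*Step 1: halving the distance.* Apply Proposition 2.3 to $G$, starting from $(x^0,0)$, with $p=\theta\mu$, $q=\theta\nu$ and $\theta=2^{-16}$. Here $e^2\le2\theta\eta$. The resulting pair $(x,y)$ satisfies
$$G(x,y^*)-G(x^*,y^*)\le G(x,y^*)-G(x^*,y)\le\langle\xi,x-x^*\rangle+\langle\zeta,y-y^*\rangle\le39e^2<\frac\eta{512}.$$
If $d=\|x-x^*\|\ge D/2$, then $\tau_-\le d^2/32$. By (2.1), the left-hand side would then be at least $d^2(\tau_++d^2)/64\ge\eta/512$. Hence $\|x-x^*\|<D/2$.

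*Step 2: landing on the sphere.* Suppose also that $D\le2^{-7}$. We shall find a pair in $\partial B\times Y$ with $\Delta\le C_0\eta$, where $C_0$ is an absolute constant.

Let $(\tilde x,\tilde y)$ be a saddle point of $\tilde G=G-\mu\langle x^0,x\rangle$. The point $x^*$ minimizes $\sup_YG$, and $\tilde x$ minimizes $\sup_YG-\mu\langle x^0,\cdot\rangle$. So $\langle x^0,\tilde x\rangle\ge\langle x^0,x^*\rangle$. By Proposition 2.1,
$$\|\tilde x-x^0\|^2\le\|x^*-x^0\|^2+1-\|x^*\|^2\le D^2+2\tau_-\le2D^2.$$

Apply Proposition 2.3 to $\tilde G$, starting from $(x^0,0)$, with $p=\mu$ and $q=\nu$. Now $e\le2\sqrt\eta$, and we obtain $(x,y)$ with
$$\|x-x^0\|\le8D,\qquad\|\xi\|\le26\mu D,\qquad R\|\zeta\|\le26\eta.$$
Since $y$ maximizes $J(x,\cdot)+\langle\zeta,\cdot\rangle$ on $Y$,
$$\sup_YJ(x,\cdot)-J(x,y)\le52\eta.\tag{2.11}$$

The optimality condition in $x$ provides $\lambda\ge0$, with $\lambda(1-\|x\|)=0$, such that
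$$G'_x(x,y)=(\mu-\lambda)x+\chi,\qquad\chi=\xi+\mu(x^0-x),\qquad\|\chi\|\le34\mu D.$$
Thus $J'_x(x,y)=-(1+\lambda-\mu)x+\chi$, with $\mu\le1$. From $(a_2)$ and $(a_3)$ we get
$$2+2\tau\le\|J'_x(x,y)\|+1\le2+\lambda-\mu+\|\chi\|.$$
Hence
$$\mu-\lambda\le\|\chi\|+2\tau_-<\mu.$$
So $\lambda>0$, and therefore $\|x\|=1$.

Let $u$ minimize $G(\cdot,y)$ on $B$, and put $d=\|x-u\|$. Since $\|u\|\ge1-\tau_-$, we have $0\le\langle x,x-u\rangle\le\min\{d,\frac12d^2+\tau_-\}$. By convexity,
$$G(x,y)-G(u,y)\le(\mu-\lambda)\langle x,x-u\rangle+\|\chi\|d\le2\|\chi\|d+\tau_-d^2+2\tau_-^2.\tag{2.12}$$

If $d\ge D$, then $\tau_-\le d^2/128$. In that case (2.1) and (2.12) give
$$\frac{\mu d^2}{32}\le\frac{d^2(\tau_++d^2)}{64}\le2\|\chi\|d.$$
So $d\le CD$ in every case, and the right-hand side of (2.12) is at most $C\eta$. Finally, $J(x,y)=G(x,y)$ and $\inf_BJ(\cdot,y)\ge G(u,y)$. Together with (2.11), this gives $\Delta(x,y)\le C_0\eta$.

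*Step 3: counting the queries.* Let $D_j=2^{-j}$, and let $\mu_j,\eta_j$ be the corresponding parameters. Let $k\ge7$ be the least integer with $C_0\eta_k\le\varepsilon$. Since $\eta_{j-1}\le16\eta_j$, we have $\eta_k\ge c\varepsilon$. Since $\mu_k^2\ge\eta_k/2$, we also have $\mu_k\ge c(\tau_++\sqrt\varepsilon)$.

If $\tau<0$, then $D_k^4=2\eta_k\ge c\varepsilon$. So the assumption $\varepsilon\ge C\tau^2$, with $C$ large enough, ensures the second condition in (2.9) for all $j\le k$.

Start from $x^0=0$. Perform Step 1 with $D=D_0,\dots,D_{k-1}$, and then Step 2 with $D=D_k$. The output lies in $\partial B\times Y$ and has gap at most $\varepsilon$.

It remains to sum (2.10). The terms containing $R$ grow at least geometrically, so
$$\sum_{j\le k}\frac R{\sqrt{\mu_j\eta_j}}\le\frac{CR}{\sqrt{\mu_k\varepsilon}}.$$
Among the terms $\mu_j^{-1/2}$, those with $D_j^2\ge\tau_+$ are comparable to $2^j$, and their sum is at most $C\mu_k^{-1/2}$. If there are other indices, then $\tau_+D_k^2\ge\eta_k\ge c\varepsilon$. So there are at most $C\log(2+\tau_+^2/\varepsilon)$ of them, and each contributes at most $\mu_k^{-1/2}$. The total is at most $CM$. $\triangle$

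We return to the original units. The sign $\asymp$ means equality up to absolute constant factors, and $1/0=+\infty$.

COROLLARY 2.1. - *Let $R=r$ and $0<\varepsilon\le2^{-17}Lr^2$. If $\frac\delta{4L}\le r\le\frac\delta{2L}$, then*
$$N(\varepsilon)\asymp\min\left\{\Big(\frac{Lr^2}\varepsilon\Big)^{3/4},\ \Big(\frac{\delta}{2Lr}-1\Big)^{-1/2}\Big(\frac{Lr^2}\varepsilon\Big)^{1/2}\right\}.$$
*If $\frac\delta{2L}<r\le\frac\delta L$, then $N(\varepsilon)\asymp(Lr^2/\varepsilon)^{3/4}$ for $\varepsilon\ge CL\big(r-\frac\delta{2L}\big)^2$, while $N(\varepsilon)=+\infty$ for $\varepsilon<L\big(r-\frac\delta{2L}\big)^2$.*

PROOF. After normalization $R=1$, and the logarithm in $M$ is at most $C/\sqrt\varepsilon$. It remains to note that $Lr^2\tau^2=L(r-\frac\delta{2L})^2$ in the original units. $\triangle$

Taking $R=0$, we obtain the complexity of global minimization on small balls.

COROLLARY 2.2. - *Consider the functions $f$ on $B_r$ with $L$-Lipschitzian derivative and $\|f'(0)\|\ge\delta$. Let $\frac\delta{4L}\le r\le\frac\delta{2L}$ and $0<\varepsilon\le2^{-17}Lr^2$. The worst-case number of queries needed to minimize $f$ on $B_r$ within $\varepsilon$ has exact order*
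$$\Big(\tau+\sqrt{\frac\varepsilon{Lr^2}}\Big)^{-1/2}\log\Big(2+\frac{\tau^2Lr^2}\varepsilon\Big).$$
*At $r=\frac\delta{2L}$ this order is $(Lr^2/\varepsilon)^{1/4}$, so no algorithm converges linearly there with constants independent of the dimension.*

REMARK 2.1. - The functions used for $(i)$ and $(iii)$ are defined on the whole of a finite-dimensional space, and they satisfy $(a_1)$ and $(a_2)$ there. So the lower bounds persist if one restores the weak lower semicontinuity required in [13], or asks that $J$ be defined on a larger ball $B_\rho$.

REMARK 2.2. - Three cases are left open. For $\tau<0$ and $\tau^2\le\varepsilon<C\tau^2$, we have only the lower bound $(i)$. For $\tau>1$, the upper bound $(ii)$ holds with $\tau$ replaced by $1$, but we do not claim that it is sharp. Finally, Corollary 2.4 of [13] also allows $J(x,\cdot)$ to be continuous and quasi-concave; our lower bounds apply to that wider class, whereas our algorithm uses concavity.
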